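# Online Linear Learning with Barely More Than One Bit per Coordinate

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized rounding lets online gradient descent run on the $d$-dimensional cube with $b$ bits per coordinate and regret $O(d\sqrt T+dT2^{-b})$. We determine how far this tradeoff can be improved. For linear losses fixed in advance and $d=\Omega(\log^2T)$, the optimal regret is $\Theta(d\sqrt{T\log T/b})$ whenever $1+\delta\le b\le\log_2T$, for any constant $\delta>0$. Thus $1.01$ bits per coordinate, including all training state, give regret within $O(\sqrt{\log T})$ of the unrestricted optimum. At $0.99$ bits, regret is linear. For general convex losses, the tradeoff of randomized rounding is optimal up to constants.

## 1. Introduction

When a model has billions of coefficients, its memory cost is governed by the number of bits kept for each one. Golovin, Sculley, McMahan and Young (2013) reduce this number by randomly rounding each gradient step to a grid. Their central theorem concerns linear losses on an interval, and is applied to every coordinate separately. With $b$ bits it gives regret $O(\sqrt T+T2^{-b})$ per coordinate. Near-optimal regret then takes about $\frac12\log_2T$ bits, and every fixed budget leaves a linear term.

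We show that, on linear losses fixed in advance, almost all of these bits can be removed. At any moment, most coordinates of our learner store only a sign. A small, changing set of coordinates also stores some digits of a gradient sum. The difficulty is that the gradients are adversarial: a coordinate may receive a burst while it is unobserved, or oscillate at any scale, and all coordinates may do so together.

**Contributions.** We prove the following results.

1. A learner with $b$ bits per coordinate has regret $O(d\sqrt{T\log T/b})$ for $1+\delta\le b\le\log_2T$ (Theorem 3.2). This construction is our main result.
2. With a randomized counter, $\log_2\log_2T+O(1)$ bits per coordinate give regret that adapts to the frequency of each feature (Corollary 3.3).
3. The first bound is tight, even for learners that code all coordinates jointly (Theorem 4.1).
4. The threshold of one bit is sharp, and the improvement does not extend to general convex losses (Theorem 4.2).

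The constants in the construction are very large. The results identify asymptotic limits, and we report no experiments.

## 2. Related Work

**Learning with Little Memory.** Finite-state prediction was studied by Meron and Feder (2004) and by Lu and Lu (2011). For two actions and $S$ states, the latter obtain regret $O(S+(T/S)\log S)$ and a lower bound of $\Omega(T/S)$ in their model. We avoid such bounds by pooling memory, so that one coordinate may occasionally hold $\Theta(\log T)$ bits. Srinivas et al. (2022), Peng and Zhang (2023), and Peng and Rubinstein (2023) use memory sublinear in the number of experts. Their bounds hide factors of $\log T$, which are the entire cost here. We know of no earlier algorithm for adversarial linear losses on the cube with regret $\tilde O(d\sqrt T)$ and $o(d\log T)$ bits.

**Streaming Lower Bounds.** Braverman, Garg and Woodruff (2020) showed that computing the majority of $T$ random bits needs $\Omega(\log T)$ memory. They and Braverman et al. (2024) also give direct-sum versions. Wu, Wang and Deng (2026) find a penalty of the form $1+\log(ed)/(1+b)$ in streaming mean estimation. Theorem 4.1 is a regret counterpart of these results. Its proof uses the idea of Braverman, Garg and Woodruff that information costs add across time scales.

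**Sampling and Random Scales.** Observing a $\theta$ fraction of the rounds leads to regret $\sqrt{T/\theta}$ in label-efficient prediction (Cesa-Bianchi et al., 2005), which explains the form of our rate. Our voting rule uses the fact that every bounded sequence is nearly stationary at a random scale (Drucker, 2013; Feige et al., 2017; Qiao and Valiant, 2019). Profiting from recent trends at small risk is a theme of Kapralov and Panigrahy (2011).

## 3. Learning with a Sign and Transient Digits

On round $t$ the learner plays $\hat\beta_t\in[-1,1]^d$ and then observes $g_t\in[-1,1]^d$. We define
$$\mathrm{Regret}=\max_{\beta^*\in[-1,1]^d}\sum_{t=1}^Tg_t\cdot(\hat\beta_t-\beta^*).$$
Unless stated otherwise, the gradients are arbitrary but fixed in advance, and $T\ge2$.

A learner uses *$b$ bits per coordinate* if everything it retains between rounds is one of at most $2^{bd}$ states. Our algorithms use only fresh random coins. Our lower bounds also allow a free clock and a free random seed.

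We write $x_+=\max(x,0)$. The function $\mathrm{Round}(x,\epsilon)$ rounds $x$ randomly to an adjacent multiple of $\epsilon$, preserving its mean.

### 3.1 The One-Dimensional Algorithm

Fix an integer $m\ge20$, and let
$$\epsilon_k=2^{-k^2},\qquad M_k=2^{6k}\epsilon_k,\qquad \pi_k=2^{-k}.$$
The parameters are a learning rate $\eta\le\epsilon_m$ and a sampling rate $\theta\le2^{-m}$, which is a power of two. Let $K>m$ be the least integer with $\epsilon_{K-1}\le\eta$. Then $\eta\le M_K$ and $K^2=O(\log(1/\eta))$. Put $\theta_{m-1}=1$, and for $k\ge m$ put
$$\theta_k=\max(2^{-k},\theta),\qquad r_k=\theta_k/\theta_{k-1}.$$

Each level $k=m,\dots,K$ has a *digit* $B_k$ and a random *flag*. The flag is `drop`, `keep` or `probe`, with probabilities $1-r_k$, $r_k-\pi_k$ and $\pi_k$. The algorithm also has a sign $s$ and a pair $(L,q)$, drawn uniformly from the finite list in Lemma A.1.

**Algorithm 1** Sign-and-Digits-1d

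```
s ← +1; all digits ← 0; draw independent flags
for t = 1, ..., T:
    play s(1 − h), with h from Eq. (1); observe g_t
    if g_t ≠ 0:  B_K ← −η g_t;  Carry(K)

function Carry(k):
    B ← B_k;  B_k ← 0
    read the flag of level k, and replace it by a fresh one
    if k = m:
        if probe: with probability |B|/M_m, Vote(sign B)
        return
    u ← Round(B, ε_{k−1})
    v ← 0 if drop;  u if keep;  Round(u/2, ε_{k−1}) if probe
    B_{k−1} ← B_{k−1} + v
    if probe and a coin of bias |v|/M_k lands heads:
        Carry(k−1)                      (a "trigger")
    else:
        clip B_{k−1} to [−M_{k−1}/2, M_{k−1}/2]

function Vote(σ):
    with probability q, open an empty window
    append σ to every open window
    if a window has L symbols: s ← its majority; close it
```

The *hedge* $h$ is a small bet against the current sign. Set $y_{m-1}=l_{m-1}=0$ and
$$y_k=(y_{k-1}-sB_k)_+,\qquad l_k=\Big(y_k-\sum_{k<j<K}M_j\Big)_+,$$
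$$h=\sum_{k=m}^{K-1}\frac{l_k-l_{k-1}}{\theta_k}\,\mathbf 1[\text{no level in }m,\dots,k\text{ is flagged drop}].\tag{1}$$

Three mechanisms are at work. First, a digit is carried at a rate proportional to the movement entering it, so a burst ends any unobserved stretch quickly. Second, oscillating gradients cause many roundings, but the hedge profits from oscillation and pays for them. Third, voting at a random scale makes the regret of the sign a small fraction of its mistakes, which the hedge also pays for.

Algorithm 1 is written as if every digit were stored. The flags reveal in advance that most digits will never affect a play, and the implementation omits those digits.

### 3.2 Regret and Memory Bounds

Proofs not given here are in the appendix.

**Theorem 3.1.** *For every $\gamma>0$ there are an integer $m$, a list of pairs $(L,q)$, and a constant $C$ with the following property. Let $\eta,\theta\le1/C$, with $\theta$ a power of two, and suppose $\tau$ of the gradients are nonzero.*

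*(a) Algorithm 1 satisfies*
$$\mathbf E[\mathrm{Regret}]\le\frac C{\theta\eta}+2\eta\tau.$$

*(b) For each pair $(L,q)$, it can be run by storing $s$ and a binary string. The length of the string never exceeds $C\log(1/\eta)$, and on every round its expected length is at most $\gamma+C\theta\log(1/\eta)$.*

Pooling the strings turns this into a worst-case memory bound.

**Theorem 3.2.** *For every $\delta>0$ there is $C_\delta$ such that, if $1+\delta\le b\le\log_2T$ and $d\ge C_\delta\log^2T$, some learner with $b$ bits per coordinate has*
$$\mathbf E[\mathrm{Regret}]\le C_\delta\,d\sqrt{\frac{T\log T}b}.$$

*Proof.* Choose $c>0$ with $c\log_2(2e(1+1/c))\le\delta/(2+2\delta)$, and apply Theorem 3.1 with $\gamma=c/4$. Take $\eta=C^{-1}\sqrt{\log_2T/(bT)}$. Take $\theta=\Theta_\delta(b/\log T)$ small enough that each string has expected length at most $cb/2$. Run one copy per coordinate, sharing $(L,q)$ but no other randomness.

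Given $(L,q)$, the string lengths are independent and at most $O_\delta(\log T)$. By a Chernoff bound, their sum exceeds $cbd$ on a given round with probability at most $\exp(-\Omega_\delta(d/\log T))\le T^{-3}$. If this ever happens, enter a failure state and play $0$ thereafter. This adds $O(d)$ to the expected regret.

The number of $d$-tuples of strings with total length at most $n=\lfloor cbd\rfloor$ is at most
$$\binom{n+d}n2^n\le\big(2e(1+1/c)\big)^{cbd}\le2^{(b-1)d/2}.$$
The signs take $d$ bits. The shared pair and the failure indicator take $O_\delta(1)\le(b-1)d/2$ bits. Summing Theorem 3.1(a) over coordinates completes the proof. ∎

### 3.3 Adapting to Feature Counts

Let $\tau_i$ be the number of nonzero gradients on coordinate $i$. Following Golovin et al., we adapt to these counts with the counter of Morris (1978).

**Corollary 3.3.** *If $d\ge C'\log^2T$ for a suitable constant $C'$, some learner with $\log_2\log_2T+O(1)$ bits per coordinate has expected regret $O\big(\sum_i\sqrt{\tau_i\log(\tau_i+1)}\big)$.*

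*Proof.* Each coordinate stores a stage $j\le\lceil\log_2T\rceil$, initially $1$. After a nonzero gradient, the stage advances with probability $2^{-j}$ unless it is the last. In stage $j$, run a fresh copy of Algorithm 1 with $\eta=C^{-1}\sqrt{j2^{-j}}$ and $\theta=\Theta(1/j)$. Theorem 3.1 applies after conditioning on the counter's coins.

Stage $j$ is reached with probability at most $\min(1,\tau_i2^{1-j})$. It then contains at most $2^j$ nonzero gradients in expectation, and so costs $O(\sqrt{j2^j})$. Summing over $j$ gives the bound.

The strings have expected length $O(1)$ and are pooled as before. Failure adds $O(\sum_i\tau_i/T)$ to the expected regret. ∎

## 4. Limits on Further Savings

**Theorem 4.1.** *For all $d\ge1$ and $b\ge1$, and every learner with $b$ bits per coordinate, some fixed gradient sequence forces*
$$\mathbf E[\mathrm{Regret}]\ge\frac d{35}\sqrt{\frac{T\lfloor\log_2T\rfloor}b}.$$

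Thus Theorem 3.2 is tight throughout its range. In particular, removing the last factor of $\sqrt{\log T}$ takes $\Omega(\log T)$ bits per coordinate, the order used by randomized rounding.

Standard rate–distortion arguments mark the other boundaries of the result. Let $H^{-1}$ be the inverse of binary entropy on $[0,1/2]$.

**Theorem 4.2.** *Consider any learner with $b$ bits per coordinate.*

*(a) If $b<1$, some fixed linear losses force expected regret at least $2H^{-1}(1-b)\,dT$.*

*(b) Some fixed convex losses with subgradients in $[-1,1]^d$ force expected regret at least $dT2^{-b}/e$. So do linear losses chosen after seeing the current play.*

Together with the classical $\Omega(d\sqrt T)$ bound, part (b) matches the guarantee of Golovin et al. in both of these settings.

## 5. Conclusions

For linear losses fixed in advance, near-optimal learning needs only slightly more memory than the best vertex of the cube. Additional memory reduces regret as $b^{-1/2}$ until $b$ reaches order $\log T$.

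We leave open the optimal rate at exactly one bit, whether the counter in Corollary 3.3 is necessary, and the case of adversaries that see only earlier plays.

## A. Appendix: Proofs

### A.1 Proof of Theorem 3.1(a)

We first analyze Vote on its own.

**Lemma A.1 (Voting).** *For all $\rho,\gamma'>0$ there are a finite list of pairs $(L,q)$, with $L$ odd and $qL^2\le\gamma'$, and a constant $C_0$ such that the following holds. Feed Vote any fixed symbols $\sigma_1,\dots,\sigma_N\in\{\pm1\}$, and let $s_n$ be the sign just before $\sigma_n$. For a uniformly random pair and either $\beta^*\in\{\pm1\}$,*
$$R:=\mathbf E\sum_n(\beta^*-s_n)\sigma_n\le C_0+\rho\,\mathbf E\,\#\{n:s_n\ne\sigma_n\}.$$

*Proof.* Let $\ell_n=\mathbf 1[\sigma_n\ne\beta^*]$, extended by zero to all integers. For a fixed pair, define
$$(A\ell)_n=\frac1L\sum_{i=0}^{L-1}\ell_{n-i},\qquad(Q\ell)_n=\sum_{i\ge1}q(1-q)^{i-1}\ell_{n+i}.$$
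Let $w_n=\mathbf 1[n\ge L,\ (A\ell)_n>1/2]$. Then $\|w\|_2\le2\|A\ell\|_2\le2\|\ell\|_2$.

The regret for this pair is $2\sum_n\Pr[s_n\ne\beta^*](1-2\ell_n)$. Appending infinitely many copies of $\beta^*$ can only increase it. The last window completed before symbol $n$ ends at $n-i\ge L$ with probability $q(1-q)^{i-1}$. In expectation, at most $L+1/q$ symbols arrive before any window completes. Hence the regret is at most
$$2(L+1/q)+2\sum_nw_n\big(1-2(Q\ell)_n\big)\le2(L+1/q)+8\|\ell\|_2\|(A-Q)\ell\|_2,$$
where we used $w_n\le2w_n(A\ell)_n$ and Cauchy–Schwarz.

The Fourier multiplier $D(\xi)$ of $A-Q$ is continuous on $[-\pi,\pi]$, with $|D|\le2$ and $D(0)=0$. Summing the geometric series shows that $D\to0$ uniformly outside any neighborhood of $0$ as $L\to\infty$ and $q\to0$.

Fix $J$ and put $\xi_0=\pi$. For $j=1,\dots,J$, choose an admissible pair with $|D_j|\le J^{-1/2}$ on $|\xi|\ge\xi_{j-1}$. Then choose $0<\xi_j<\xi_{j-1}$ so that the same bound holds on $|\xi|\le\xi_j$. At each frequency the bound fails for at most one $j$, so $\sum_j|D_j|^2\le5$. Parseval's identity and Cauchy–Schwarz give
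$$R\le C_0+8\sqrt{5/J}\,\|\ell\|_2^2.$$
Take $J\ge320/\rho^2$. The expected number of mistakes is $\|\ell\|_2^2+R/2$. This proves the claim when $R\ge0$, and otherwise it is trivial. ∎

**Basic properties.** For $k<K$, both $B_k$ and $y_k$ are multiples of $\epsilon_k$. Since $M_k\le M_{k-1}/4$, we always have $|B_k|\le M_k$, and hence $y_k\le1$. Since $M_k$ is a multiple of $\epsilon_{k-1}$, Carry($k$) has $|u|\le M_k$. Also, $v$ lies between $0$ and $u$.

From $|y_k-y_{k-1}|\le M_k$ we get $0\le l_k-l_{k-1}\le2M_k$. Thus $0\le h\le\sum_k2^{k+1}M_k\le1$, and every play is feasible.

The *history* consists of everything except the plays and the flags that Carry has not yet read. Unread flags are independent of it. The indicator in Eq. (1) therefore has conditional mean $\theta_k$, and
$$\mathbf E[h\mid\text{history}]=y_{K-1}.\tag{2}$$

For $k>m$, put $\alpha_k=r_k-\pi_k/2\ge1/4$, so that $\mathbf E[v\mid B]=\alpha_kB$. Let
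$$\omega_k=\prod_{m<j\le k}\alpha_j,\qquad\omega_{K+1}=0,\qquad\kappa=\omega_K\eta.$$
Since $\alpha_j\ge r_j(1-\pi_j)$, we have $\kappa\ge\theta\eta$.

The calls to Carry($m$) divide time into *epochs*. Each epoch starts with zero digits, and $s$ is constant during it. In the next three lemmas we condition on the history at the start of an epoch. By symmetry we assume $s=-1$, so $y_k=(y_{k-1}+B_k)_+$.

In a call to Carry($k$) with $k>m$, let $z$ be the initial value of $y_{k-1}$. Call a trigger *paid* if $z+v>0$.

**Lemma A.2 (One carry).** *Let $f(x)=((z+x)_+)^2$ and $\epsilon=\epsilon_{k-1}$. Given the history before the call,*
$$\mathbf Ef(v)\le(1-\alpha_k)f(0)+\alpha_kf(B)+\frac{\epsilon^2}2\mathbf 1[z+B>0]-\frac{\epsilon M_k}2\Pr[\text{paid trigger}].$$

*Proof.* Since $-z$ is a grid point, $z+B\le0$ implies $z+u\le0$. Since $f'$ is $2$-Lipschitz,
$$\mathbf Ef(u)\le f(B)+\tfrac{\epsilon^2}4\mathbf 1[z+B>0].$$
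Now condition on $u$ and on a probe. We claim that
$$\tfrac12f(0)+\tfrac12f(u)-\mathbf Ef(v)\ge\tfrac\epsilon2\mathbf E\big[|v|\mathbf 1[z+v>0]\big]-\tfrac{\epsilon^2}4\mathbf 1[z+u>0].\tag{3}$$

If $z+u>0$, the left side is $u^2/4-\operatorname{Var}v$. The claim follows from $u^2\ge\epsilon|u|=2\epsilon\mathbf E|v|$ and $\operatorname{Var}v\le\epsilon^2/4$.

If $z+u\le0$, let $w=(z+v)_+\in[0,z]$. Convexity gives $\mathbf Ew\le z/2$. The left side is then $z^2/2-\mathbf Ew^2\ge\mathbf E[w(z-w)]$. When $w>0$, we have $w\ge\epsilon$ and $z-w=|v|$, which proves the claim.

Finally, average over the three flags and over $u$. A probe triggers with probability $|v|/M_k$, and the error terms total at most $(\alpha_k+\pi_k)\epsilon^2/4\le\epsilon^2/2$. ∎

Call a clip *harmful* if it lowers a positive digit, or if it raises the value of $y$ at its level. Let $N_k$ be the expected number of paid triggers made by Carry($k$) during the epoch.

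**Lemma A.3 (Clipping).** *The expected total magnitude of harmful clips of $B_{k-1}$ during the epoch is at most $\epsilon_{k-2}^2N_k$.*

*Proof.* Write $M=M_{k-1}$ and $\lambda=\pi_k/(4M_k)\ge1$. Consider one block of consecutive calls to Carry($k$), ending at the next trigger or at the end of play. The digit $B_{k-1}$ starts at zero, and $y_{k-2}$ is constant throughout.

Call a step *inside* if $z+u>0$. A trigger on an inside step is paid. Let $X$ be the running sum of $|v|$ over inside steps. Let $\mathcal E$ be the event that $X>M/4$ after some step that does not trigger.

No harmful clip precedes $\mathcal E$. Clipping a positive digit requires positive increments totaling more than $M/2$, and all such steps are inside. Clipping a negative digit is harmful only if $y_{k-2}>M/2$. In that case, every step up to and including the first that takes the digit below $-M/4$ starts with $z>M/4\ge|u|$, and so is inside.

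Given $u$, a step triggers with probability $2\lambda|u|$. Also $\mathbf Ee^{\lambda|v|}\le1+2\lambda|u|$, because $\lambda|v|\le1$. Therefore
$$e^{\lambda X}\,\mathbf 1[\text{no inside step has triggered}]$$
is a supermartingale. Stopping it when $\mathcal E$ occurs or the block ends gives
$$(e^{\lambda M/4}-1)\Pr[\mathcal E]\le\Pr[\text{the block ends in a paid trigger}].$$

Each clip has magnitude at most $|v|$. The step causing $\mathcal E$ has $|v|\le M_k\le1/(2\lambda)$. Later steps have expected total $|v|$ at most $1/(2\lambda)$, since each triggers with probability at least $2\lambda\mathbf E|v|$. So the harmful clips in the block have expected total at most $\Pr[\mathcal E]/\lambda\le\Pr[\mathcal E]$.

For $k\ge21$ we have $\lambda M/4=2^{k-11}\ge2(k-2)^2$, and hence $e^{\lambda M/4}-1\ge\epsilon_{k-2}^{-2}$. Summing over blocks proves the lemma. ∎

Write $a_t=-g_t$, and let $h_t$ be the hedge on round $t$. For the epoch, define:

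- $\tau'$, the number of nonzero gradients;
- $V$, the digit passed to Carry($m$), with $V=0$ if the epoch is unfinished;
- $W$, the sum over levels $k$ of $\omega_k$ times the amount clipped from positive values of $B_k$.

**Lemma A.4 (One epoch).** *With sums taken over the epoch,*
$$\kappa\,\mathbf E\sum a_t\le\mathbf EV+\mathbf EW+\Pr[\text{unfinished}],\tag{4}$$
$$2\kappa\,\mathbf E\sum h_ta_t\ge\mathbf EV_+^2+4\mathbf EW-3\kappa\eta\,\mathbf E\tau'.\tag{5}$$

*Proof.* For Eq. (4), follow $\sum_k\omega_kB_k$. Inserting a gradient adds $\kappa a_t$. A carry at level $k>m$ preserves the expectation before clipping, and clips subtract at most $W$ in total. Just before Carry($m$) the sum equals $V$. In an unfinished epoch it ends at no more than $1$.

For Eq. (5), follow
$$\Psi=\sum_{k=m}^K(\omega_k-\omega_{k+1})y_k^2.$$
It starts at zero, is nonnegative, and equals $V_+^2$ just before Carry($m$). Inserting a gradient increases it by at most $2\kappa y_{K-1}a_t+\kappa\eta$.

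When Carry($k$) is called, all digits at levels $j>k$ are zero. Levels $k-1,\dots,K$ thus contribute $\omega_{k-1}[(1-\alpha_k)f(0)+\alpha_kf(B)]$ to $\Psi$. After the addition, $y_{k-1}\le(z+v)_+$, so they contribute at most $\omega_{k-1}f(v)$. Lemma A.2 therefore bounds the expected change.

Put $c_k=\omega_{k-1}\epsilon_{k-2}^2N_k$. The expected changes due to carries and clips are as follows.

- Paid triggers in Carry($k$) subtract $64c_k$, since $\epsilon_{k-1}M_k=128\epsilon_{k-2}^2$.
- For $k-1>m$, the error term in Carry($k-1$) is nonzero only if $y_{k-1}>0$ at that call. This requires a paid trigger. These terms add at most $\omega_{k-2}\epsilon_{k-2}^2N_k/2\le2c_k$.
- The error terms in Carry($K$) add at most $\omega_{K-1}\eta^2\mathbf E\tau'/2\le2\kappa\eta\,\mathbf E\tau'$.
- A harmful clip of magnitude $x$ at level $k-1$ increases $\Psi+4W$ by at most $4\omega_{k-1}x$, and other clips do not increase it. By Lemma A.3, clips at this level add at most $4c_k$.

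The net coefficient of each $c_k$ is negative. Equation (2) now gives Eq. (5). ∎

**Completing the proof.** Fix an optimal $\beta^*\in\{\pm1\}$. In an epoch with $s=-1$, the regret is $(\beta^*-s)\sum a_t-\sum h_ta_t$, where $\beta^*-s\in\{0,2\}$. Also $V_+^2\ge\epsilon_mV_+$. By Lemma A.4, $\kappa$ times the expected regret of the epoch is at most
$$(\beta^*-s)\mathbf EV-\tfrac{\epsilon_m}2\mathbf E(-sV)_++2\Pr[\text{unfinished}]+\tfrac32\kappa\eta\,\mathbf E\tau'.$$
By symmetry, the same bound holds for $s=+1$.

Given $V$, the epoch sends $\operatorname{sign}V$ to Vote with probability $\pi_m|V|/M_m$. At most one epoch is unfinished. Summing over epochs gives
$$\kappa\,\mathbf E[\mathrm{Regret}]\le\frac{M_m}{\pi_m}\mathbf E\Big[\sum_n(\beta^*-s_n)\sigma_n-\tfrac{\epsilon_m}2\#\{n:s_n\ne\sigma_n\}\Big]+2+\tfrac32\kappa\eta\tau.$$
The digits never depend on $s$, so the symbols $\sigma_n$ are independent of $(L,q)$ and of Vote's coins. Condition on the symbols and apply Lemma A.1 with $\rho=\epsilon_m/2$. The expectation on the right is at most $C_0$. Dividing by $\kappa\ge\theta\eta$ proves part (a). ∎

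### A.2 Proof of Theorem 3.1(b)

We draw some flags early, so that the digits that matter can be identified in advance.

**Tickets.** A level-$k$ *ticket* contains a level-$k$ flag. If that flag is `probe` and $k>m$, the ticket also encloses an independent level-$(k-1)$ ticket. Initially the levels hold independent tickets, and level $K$ draws a new one for each nonzero gradient. When Carry($k$) triggers, its enclosed ticket replaces the one used by Carry($k-1$).

An enclosed ticket has not been read when it moves. By induction, given the history, the current tickets are independent and have their original distributions. So this procedure implements the fresh flags of Algorithm 1.

A ticket *reaches* level $j$ if it is, or recursively encloses, a level-$j$ ticket whose flag is not `drop`. Declare level $m-1$ *live*. For increasing $k$, declare $k$ live if its ticket reaches $i+1$, where $i<k$ is the largest live level. Other levels are *dead*.

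We store the sign, the open windows, and the digits and tickets of live levels.

**This information suffices.** If no level in $m,\dots,k$ is flagged `drop`, then all these levels are live. So Eq. (1) can be evaluated.

A call at a live level can be simulated, because $v$ and the trigger do not depend on the receiving digit. An addition to a dead digit is omitted.

Suppose the recursion arrives at a dead level $k$ for the first time in a round, and let $i<k$ be the largest live level. No ticket at levels $i+1,\dots,k$ reaches $i+1$. In particular, level $i+1$ is flagged `drop`. The rest of the recursion therefore changes nothing at levels up to $i$, and sends no symbol to Vote.

Afterwards, levels $i+1,\dots,k-1$ hold some of the same tickets or their enclosures, so they remain dead. Levels $k,\dots,K-1$ have zero digits, and their new tickets came from calls already simulated. We may thus stop the recursion at $k$ and still compute the new stored state.

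If the recursion meets only live levels, then every level that carried has a zero digit and a known ticket. The liveness of all other levels is unchanged, so the new state is again known.

**Few levels are live.** The liveness of level $i$ depends only on tickets at levels up to $i$. By independence and a union bound, level $k$ is live with probability at most $p_k$, where $p_{m-1}=1$ and
$$p_k=\sum_{i=m-1}^{k-1}p_i\Pr[\text{a level-}k\text{ ticket reaches }i+1].$$
We have $p_m=r_m$. For $k>m$, separating the last term gives $p_k=(r_k+\pi_k)p_{k-1}$. Hence
$$p_k\le\theta_k\prod_{j>m}(1+2\pi_j)\le2\theta_k.$$

The index, digit and ticket of a live level $k$ fit in a self-delimiting record of $O(k)$ bits. An open window fits in $O(L)$ bits. At most $L$ windows are open, and at most $qL$ in expectation. Concatenate these records, using the empty string if there are none. The length is at most $O(K^2+L^2)$, and its expectation is
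$$O\big(m2^{-m}+\theta K^2+qL^2\big).$$
Choose $m$ large in terms of $\gamma$. Then choose the list in Lemma A.1 with $\rho=\epsilon_m/2$ and $\gamma'$ small, and finally choose $C$. ∎

### A.3 Proof of Theorem 4.1

Let $g_t=-X_t$, where all entries $X_{t,i}\in\{\pm1\}$ are independent with means $\mu_i$. Fix the learner's seed. Let $S_t$ be its state after round $t$, and let $\mathcal F_t=\sigma(X_1,\dots,X_t)$. For fixed $\mu$, define
$$Y(s,t)=\sum_{s<r\le t}(X_r-\mu),\qquad F(s,t)=\mathbf E\big\|\mathbf E[Y(s,t)\mid\mathcal F_s,S_t]\big\|_2^2.$$

**Lemma A.5.** *Let $n=\lfloor\log_2T\rfloor$. Then $F(0,t)\le19bdT/n$ for all $t\le T$.*

*Proof.* We use two facts. First, for any partition $0=t_0<\dots<t_p=t$,
$$F(0,t)\le\sum_jF(t_{j-1},t_j).\tag{6}$$
Indeed, conditioning on all the states $S_{t_j}$ imposes a separate constraint on each block of inputs. The conditional mean of $Y(0,t)$ is then $\sum_j\mathbf E[Y(t_{j-1},t_j)\mid\mathcal F_{t_{j-1}},S_{t_j}]$. These terms are martingale differences, hence orthogonal, and Jensen's inequality gives Eq. (6).

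Second, for $s\le s'\le t$, with information measured in nats,
$$\mathbf E\big\|\mathbf E[Y(s,s')\mid\mathcal F_s,S_t]\big\|_2^2\le2(s'-s)\,I(X_{s+1},\dots,X_{s'};S_t\mid\mathcal F_s).\tag{7}$$
To see this, note that Hoeffding's lemma gives $\ln\mathbf Ee^{\lambda\cdot Y(s,s')}\le(s'-s)\|\lambda\|_2^2/2$. By the variational formula for relative entropy, any law under which $Y(s,s')$ has mean $\nu$ has divergence at least $\|\nu\|_2^2/(2(s'-s))$ from the original law. Averaging over the conditional laws gives Eq. (7).

Fix $t$, and let $s_k=(t-2^k)_+$ and $s_{-1}=t$. Let $I_k$ be the information in Eq. (7) for the interval $(s_k,s_{k-1}]$. The chain rule gives $\sum_kI_k\le bd\ln2$.

Put $f_k=\sqrt{2^{-k}F(s_k,t)}$ and $f_{-1}=0$. Split $Y(s_k,t)$ at $s_{k-1}$. Applying Eq. (7) to the first part and Jensen's inequality to the second gives $f_k\le\sqrt{2I_k}+f_{k-1}/\sqrt2$. Taking $\ell_2$ norms over $k$,
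$$\sum_{k\ge0}2^{-k}F((t-2^k)_+,t)\le\frac{2bd\ln2}{(1-2^{-1/2})^2}\le17bd.\tag{8}$$

Now cut $(0,t]$ at the integers in a uniformly random residue class modulo $2^k$. Apply Eq. (6), using Eq. (7) for the last piece:
$$F(0,t)\le2^{-k}\sum_{t'=1}^tF((t'-2^k)_+,t')+2^{k+1}bd.$$
Averaging over $0\le k<n$ and applying Eq. (8) at each $t'$ proves the lemma. ∎

Draw the $\mu_i$ independently and uniformly from $[-a,a]$, where $a=\frac12\sqrt{n/(19bT)}$. The play $\hat\beta_{t+1}$ is a function of $S_t$. Let $\phi_i(\mu)=\mathbf E_\mu\hat\beta_{t+1,i}$. Differentiating the likelihood gives
$$\partial_i\phi_i=\frac{\mathbf E_\mu[\hat\beta_{t+1,i}Y_i(0,t)]}{1-\mu_i^2}.$$
Integrate by parts, and use $(a^2-\mu_i^2)/(1-\mu_i^2)\le a^2$, Cauchy–Schwarz and Lemma A.5. The learner's expected gain on round $t+1$ is
$$\sum_i\mathbf E[\mu_i\phi_i]=\sum_i\mathbf E\Big[\frac{a^2-\mu_i^2}2\,\partial_i\phi_i\Big]\le\frac{a^2}2\sqrt{d\cdot\frac{19bdT}n}=\frac{ad}4.$$
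The comparator $\operatorname{sign}\mu$ gains $ad/2$ per round in expectation. So the expected regret is at least $adT/4\ge\frac d{35}\sqrt{Tn/b}$. This holds for every seed, and averaging yields a fixed sequence with the stated expected regret. ∎

### A.4 Proof of Theorem 4.2

(a) Let $g_t=-u$ on every round, with $u$ uniform in $\{\pm1\}^d$. Round $\hat\beta_t$ without bias to a vertex, and let $p$ be the expected fraction of coordinates that differ from $u$. Fano's inequality and concavity of entropy give $bd\ge d(1-H(p))$. The expected regret on this round is $2dp\ge2dH^{-1}(1-b)$.

(b) Let $u$ be uniform in $[-1,1]^d$, and use the loss $\|\beta-u\|_1$ on every round. Given the seed, the play carries at most $bd$ bits about $u$. So $u-\hat\beta_t$ has differential entropy at least $d(1-b)$ bits. If $\mathbf E\|u-\hat\beta_t\|_1=d\Delta$, this entropy is at most $d\log_2(2e\Delta)$, the value for a Laplace distribution. Thus $\Delta\ge2^{-b}/e$.

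For linear losses, take $g_t=\operatorname{sign}(\hat\beta_t-u)$. Then $g_t\cdot(\hat\beta_t-u)=\|\hat\beta_t-u\|_1$, and the same argument applies. ∎
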